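# Layerwise Sensitivity Bounds for ∞-Norm Certified Robustness: An Eighth-Root Law in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** PixelDP certifies a classifier by adding noise inside the network, scaled by a bound on the sensitivity of the preceding layers. For deep placements the bound is a product of operator norms, and each hidden layer may be measured in its own $r$-norm. We determine how much this freedom can help against $\infty$-norm attacks, for feed-forward networks with coordinatewise 1-Lipschitz activations. Every such bound, for $D$ pre-noise layers on $n$ pixels, is a weighted 2-norm bound up to a factor $\min\{8D^{1/8},\,9\ln^{1/4}(n+1)\}$. This holds for all widths and all choices of exponents, whereas iterating Grothendieck's inequality gives a factor exponential in $D$. Hence, on a simple task that permits a constant robust radius, no depth lets these bounds certify more than $O(\ln^{1/4}n/\sqrt n)$. The exponent $1/8$ is optimal: in very high dimension, we construct networks with absolute-value activations that gain a factor $\Omega(D^{1/8})$.

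## I. Introduction

Lecuyer et al. [1] showed that differential privacy (DP) yields certified robustness to adversarial examples. Their defense, PixelDP, computes a representation $g(x)$, adds noise proportional to the sensitivity of $g$, and classifies the result. It worked well against 2-norm attacks and poorly against $\infty$-norm attacks. The authors left better $\infty$-norm bounds for future work.

Later work showed that noise added to the image loses a factor of about $\sqrt n$ against $\infty$-norm attacks [2]–[4]. This does not settle the matter for PixelDP, because a learned $g$ may discard everything except the label before any noise is added. What constrains $g$ is the need to *prove* its sensitivity. The rule proposed for this purpose [1, §III-B, Option 3] multiplies the sensitivities of successive layers, with an arbitrary $r$-norm between any two of them. We ask how far that rule can go.

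The choice of norms matters. Using the $\infty$-norm throughout can lose a factor $n$ [5], while passing to the 2-norm loses only $\sqrt n$. Grothendieck's inequality allows each further change of norm to gain a constant factor. If those gains multiplied, $O(\log n)$ layers could remove the remaining $\sqrt n$. We show that they accumulate only as the eighth root of the depth.

§II and §III give the limit (our first contribution). If activations are coordinatewise and 1-Lipschitz, a layerwise $\infty$-norm bound on $g$ implies a bound in one fixed weighted 2-norm. The loss is at most $\min\{8D^{1/8},9\ln^{1/4}(n+1)\}$, and at most $12$ if no exponent lies strictly between 2 and 3. Operator norms are taken to be exact, so better algorithms for computing them cannot help.

§IV gives a matching construction (our second contribution). It uses absolute-value activations, alternates between two exponents slightly above 2, and gains $\Omega(D^{1/8})$ when $n$ is large enough. The best dimension-free factor at depth $D$ is therefore $\Theta(D^{1/8})$.

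§V discusses the scope of these results, and §VI reviews earlier work.

## II. Sensitivity–Grothendieck Connection

### A. PixelDP Background

**Layerwise Bounds.** A *network of depth $D$* is a map
$$g=A_D\circ\phi_{D-1}\circ A_{D-1}\circ\cdots\circ\phi_1\circ A_1$$
on $\mathbb R^n$. Each $A_t$ is affine with matrix $W_t$. Each $\phi_t$ applies a 1-Lipschitz function to every coordinate, possibly a different function for each. Widths are arbitrary.

Choose exponents $r_0=\infty$, $r_1,\dots,r_{D-1}\in[1,\infty]$ and $r_D=q\in[1,2]$. PixelDP uses $q=1$ for Laplace noise and $q=2$ for Gaussian noise. The *layerwise bound* on the sensitivity of $g$ is
$$\Delta=\prod_{t=1}^D\|W_t\|_{r_{t-1},r_t},\qquad \|W\|_{r,s}=\max_{\|x\|_r\le1}\|Wx\|_s .$$
We assume $\Delta>0$, since otherwise $g$ is constant.

**Certificates.** PixelDP predicts $F(g(x))$, where $F(z)$ is the label with the highest expected score after noise is added to $z$. Its DP argument uses only the $q$-norm of the shift in $z$. A valid certificate of radius $L$ at $x$ therefore implies that
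$$F\text{ is constant on }\{z:\|z-g(x)\|_q<\Delta L\}.\tag{1}$$
We call $x$ *certified at radius $L$* whenever (1) holds, for any classifier $F$. This also covers the tighter Gaussian certificate of [6] applied at the noise layer.

**Scalar Representations.** Suppose a scalar $g$ with sensitivity at most 1 equals $0$ on one class and is at least $\ell$ on the other. Add Laplace noise of scale $b$ and threshold at $\ell/2$. The ratio of the correct to the incorrect expected score is at least $2e^{\ell/(2b)}-1>e^{\ell/(2b)}$. PixelDP's condition [1, Proposition 1] asks this ratio to exceed $e^{2L/b}$, so it certifies $L=\ell/4$.

### B. Square Function Background

Write $a'=a/(a-1)$, and write $|\cdot|$ for the Euclidean norm. For a family $y=(y_1,\dots,y_m)$ of vectors, define
$$N_a(y)=\Big(\sum_k\|y_k\|_a^2\Big)^{1/2},\qquad S_a(y)=\Big\|\Big(\sum_k y_k^2\Big)^{1/2}\Big\|_a ,$$
where the square and the root in $S_a$ are coordinatewise. Neither quantity grows when entries shrink in absolute value. The triangle inequality in $\ell_{a/2}$ gives $S_a\le N_a$ for $a\ge2$. For $a\le2$ we have $S_a^a\le\sum_k\|y_k\|_a^a$, so
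$$S_a(y)\le m^{1/a-1/2}N_a(y).\tag{2}$$

We use Krivine's form of Grothendieck's inequality [7, Theorem 1.f.14]. For every matrix $U$ and all $a,b\in[1,\infty]$, the family $Uy=(Uy_k)_k$ satisfies
$$S_b(Uy)\le K_G\|U\|_{a,b}\,S_a(y),\qquad K_G<2.\tag{3}$$

Let $\xi$ be a standard Gaussian and let $\gamma_a=(\mathbb E|\xi|^a)^{1/a}$. Then $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$. For a standard Gaussian vector $G\in\mathbb R^m$,
$$P_a(y):=\gamma_aS_a(y)=\Big(\mathbb E\Big\|\sum_kG_ky_k\Big\|_a^a\Big)^{1/a}.\tag{4}$$

### C. The Connection

For a probability vector $\mu$ on the pixels, let $\|x\|_\mu=(\sum_i\mu_ix_i^2)^{1/2}$.

**Theorem 1 (Weighted 2-Norm Bound).** *Let $g$ be a network of depth $D$ on $\mathbb R^n$ with layerwise bound $\Delta$. There is a probability vector $\mu$ such that, for all $x,x'$,*
$$\|g(x)-g(x')\|_q\le\Gamma\Delta\,\|x-x'\|_\mu,\qquad \Gamma=\min\{8D^{1/8},\ 9\ln^{1/4}(n+1)\}.$$
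*If no $r_t$ lies in $(2,3)$, the same holds with $\Gamma=12$.*

The proof is in §III. The consequence for certification is immediate.

**Corollary 1 (Certified Accuracy Bound).** *Let $(x,x')$ be a random pair of examples with different labels, with $\mathbb E(x_i-x_i')^2\le\theta^2$ for every pixel $i$. Let the test point be $x$ or $x'$ with equal probability. For $g$ and $\Gamma$ as in Theorem 1 and any $F$, the probability that the test point is correctly classified and certified at radius $L$ is at most*
$$\frac12+\frac{\Gamma^2\theta^2}{8L^2}.$$

*Proof.* If both examples are correct and certified, their balls in (1) are disjoint. Theorem 1 then gives $\|x-x'\|_\mu\ge2L/\Gamma$. Since $\mathbb E\|x-x'\|_\mu^2\le\theta^2$, this event has probability at most $\Gamma^2\theta^2/(4L^2)$. Outside it, at most one of the two examples counts. ∎

Consider telling a black image from an image with one uniformly random white pixel. Here $\theta=n^{-1/2}$, so a certified accuracy of $3/4$ forces $L\le\Gamma/\sqrt{2n}$. Yet $g(x)=\max_ix_i$ is a ReLU network with true sensitivity 1, and with that value PixelDP would certify $L=1/4$. The loss comes from the layerwise bound, and no retraining removes it.

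## III. Proof of the Limit

### A. Overview

We propagate a family of gradients backward through the network and track $P_a$, where $a$ is the dual exponent of the current layer. Activations cannot increase $P_a$, and neither can layers that lower $a$. A layer that raises $a$ can increase it, but only if the neurons are correlated. A large $P_a$ forces them to be nearly uncorrelated. Quantifying this will show that $P_a^8$ grows by at most a constant per layer.

### B. Gaussian Moments

Let $M(u)=\mathbb E|\xi|^u$, $\Lambda=\ln M$, and $E(u)=u\Lambda'(u)-\Lambda(u)$. Since $(\Lambda/u)'=E/u^2$,
$$\ln\frac{\gamma_b}{\gamma_a}=\int_a^b\frac{E(u)}{u^2}\,du.\tag{5}$$
The Gamma-function formula for $M$ gives $\Lambda''(u)=\sum_{i\ge0}(u+1+2i)^{-2}$, which lies between $\frac1{2(u+1)}$ and $\frac1{2u}$. It also gives $E(1)=\frac12(\ln\pi-0.5772\ldots)<0.29$. As $E'=u\Lambda''$, we obtain
$$\tfrac14\le E'(u)\le\tfrac12\quad(u\ge1),\qquad E(3/2)<0.54<\ln2-\tfrac18.\tag{6}$$

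### C. One Layer

**Lemma 1 (Classical Step Bound).** *Let $a,b\in[1,2]$ and $\|U\|_{a,b}\le1$. Then $P_b(Uy)\le\sqrt{\pi/2}\,P_a(y)$. If $b\le a$, then $P_b(Uy)\le P_a(y)$.*

*Proof.* Put $Y=\sum_kG_ky_k$. By (4), $P_b(Uy)\le(\mathbb E\|Y\|_a^b)^{1/b}$. For $b\le a$, Jensen's inequality bounds this by $P_a(y)$. For $b>a$, the triangle inequality in $L_{b/a}$, applied to $\sum_j|Y_j|^a$, bounds it by $\gamma_bS_a(y)\le P_a(y)/\gamma_1$. ∎

**Lemma 2 (Refined Step Bound).** *Let $1\le a<b\le2$, $\|U\|_{a,b}\le1$ and $y\ne0$. Then*
$$\ln\frac{P_b(Uy)}{P_a(y)}\le\Big(\frac1a-\frac1b\Big)\left[5\Big(\frac{N_a(y)}{S_a(y)}\Big)^{2a}-\frac{2-a}8\right].$$

*Proof.* Scale so that $S_a(y)=1$. Put $\lambda=1/a-1/b$ and $p=b/a\in(1,2]$, so that $(p-1)/b=\lambda$.

View $y$ as a matrix with columns $y_k$. Write its $j$-th row as $\sigma_ju_j$, with $\sigma_j\ge0$ and $|u_j|=1$. Then $\nu_j=\sigma_j^a$ is a probability vector. Define
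$$\xi_j=\langle u_j,G\rangle,\qquad \omega=\sum_{j,l}\nu_j\nu_l\langle u_j,u_l\rangle^2 .$$
We have $\langle u_j,u_l\rangle^2\le|\sum_ku_{jk}u_{lk}|^a$. The triangle inequality in $L_a(\nu\otimes\nu)$ therefore gives
$$\omega\le\Big(\sum_k\|u_{\cdot k}\|_{L_a(\nu)}^2\Big)^a=N_a(y)^{2a}.$$
By (5), it now suffices to prove
$$\ln S_b(Uy)+\int_a^b\frac{E(u)}{u^2}\,du\le\lambda\Big(5\omega-\frac{2-a}8\Big).\tag{7}$$

We test $U$ on a nonlinear function of $G$. Fix $c\in[a,b]$ with $c>1$. Let $\kappa=c'-1$, so that $\kappa c=c'$, and set
$$X_j=\sigma_j\operatorname{sign}(\xi_j)|\xi_j|^\kappa .$$
Then $\mathbb E[X_jG]=M(c')\sigma_ju_j$. Hence $\mathbb E[(UX)_iG]$ equals $M(c')$ times the $i$-th row of $Uy$. Pair this vector with its own unit direction and apply Hölder's inequality. Its length is at most $\gamma_{b'}\|(UX)_i\|_{L_b}$. Summing $b$-th powers over $i$ gives
$$M(c')\,S_b(Uy)\le\gamma_{b'}\big(\mathbb E\|X\|_a^b\big)^{1/b}.\tag{8}$$

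*Case 1: $b\le3/2$.* Take $c=b$ and let $Q=\sum_l\nu_l\xi_l^2$. Hölder's inequality over $j$ gives
$$\|X\|_a^b=\Big(\sum_j\nu_j|\xi_j|^{\kappa a}\Big)^p\le\sum_j\nu_j|\xi_j|^{b'}\big(Q/\xi_j^2\big)^{p-1}.$$
Consider the probability measure on $(j,G)$ that reweights the Gaussian law by $\nu_j|\xi_j|^{b'}/M(b')$. We have
$$\mathbb E[\xi_l^2\mid\xi_j]=\langle u_j,u_l\rangle^2\xi_j^2+1-\langle u_j,u_l\rangle^2,\qquad \frac{M(b'-2)}{M(b')}=b-1.$$
So under this measure $Q/\xi_j^2$ has mean $\omega+(1-\omega)(b-1)\le(1+\omega)/2$. By Jensen's inequality,
$$\mathbb E\|X\|_a^b\le M(b')\big((1+\omega)/2\big)^{p-1}.$$
The powers of $M(b')$ cancel in (8), leaving $\ln S_b(Uy)\le\lambda(\omega-\ln2)$. By (6), the integral in (7) is at most $\lambda(\ln2-\frac18)$. This proves (7).

*Case 2: $b>3/2$.* Take $c=\max\{a,3/2\}$, so that $\kappa a\le c'\le3$. Let
$$Z=\sum_j\nu_j\psi(\xi_j),\qquad\psi(\xi)=|\xi|^{\kappa a}/M(\kappa a).$$
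Then $\mathbb EZ=1$. Convexity of $\Lambda$ makes $M(2u)/M(u)^2$ increasing, so $\operatorname{Var}\psi\le15\pi/8-1<5$.

Since $\psi$ is even, its Hermite expansion has no linear term. Thus $\operatorname{Cov}(\psi(\xi_j),\psi(\xi_l))\le5\langle u_j,u_l\rangle^2$, and $\mathbb EZ^2\le1+5\omega$. Jensen's inequality under the density $Z$ gives $\mathbb EZ^p\le(\mathbb EZ^2)^{p-1}$. Therefore
$$\big(\mathbb E\|X\|_a^b\big)^{1/b}\le\gamma_{\kappa a}^{\kappa}\,e^{5\omega\lambda}.$$
Insert this into (8) and use $M(c')=\gamma_{c'}\gamma_{\kappa c}^\kappa$. Changing variables in (5) yields
$$\ln S_b(Uy)\le5\omega\lambda-\ln\frac{\gamma_{c'}}{\gamma_{b'}}-\kappa\ln\frac{\gamma_{\kappa c}}{\gamma_{\kappa a}}
=5\omega\lambda-\int_c^b\frac{E(u')}{u^2}du-\int_a^c\frac{E(\kappa u)}{u^2}du .$$
The last integral is empty unless $\kappa=2$. For $u\in(1,2]$, both $u'$ and $2u$ exceed $u$ by at least $2-u$. By (6), the left side of (7) is then at most
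$$5\omega\lambda-\frac14\int_a^b\frac{2-u}{u^2}\,du .$$
Both $2-u$ and $u^{-2}$ decrease, so Chebyshev's integral inequality bounds this integral below by $(2-\frac{a+b}2)\lambda\ge\frac{2-a}2\lambda$. This proves (7). ∎

### D. The Whole Network

*Proof of Theorem 1.* Take $m=n+1$ pairs $(x_k,x_k')$ and weights $w_k\ge0$. Put $d_k=\sqrt{w_k}(x_k-x_k')$. We first show that
$$\sum_kw_k\|g(x_k)-g(x_k')\|_q^2\le\Gamma^2\Delta^2S_\infty(d)^2.\tag{9}$$

**Linearization.** Let $V_t=W_t/\|W_t\|_{r_{t-1},r_t}$. Because activations are coordinatewise and 1-Lipschitz, there are diagonal matrices $\Sigma_{t,k}$ with entries in $[-1,1]$ such that
$$\sqrt{w_k}\,\big(g(x_k)-g(x_k')\big)=\Delta\,V_D\Sigma_{D-1,k}\cdots\Sigma_{1,k}V_1d_k .$$
Let $\tau$ be the first index with $r_\tau\le2$, and let $z_k=V_\tau\Sigma_{\tau-1,k}\cdots V_1d_k$. All later factors are contractions, so the left side of (9) is at most $\Delta^2N_{r_\tau}(z)^2$.

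Put $a_t=r_t'$. By duality, choose a family $y^\tau$ with $N_{a_\tau}(y^\tau)=1$ and $\sum_k\langle y_k^\tau,z_k\rangle=N_{r_\tau}(z)$. Define $y_k^{t-1}=\Sigma_{t-1,k}V_t^\top y_k^t$, with $\Sigma_{0,k}=I$. Then $N_{a_t}(y^t)\le1$ for all $t$.

For $t<\tau$ we have $a_t\in[1,2)$, and we write $\Psi_t=P_{a_t}(y^t)$. Since $a_\tau\ge2$, inequality (3) gives $\Psi_{\tau-1}\le2$. At the input, Cauchy–Schwarz gives
$$N_{r_\tau}(z)=\sum_k\langle y_k^0,d_k\rangle\le S_1(y^0)S_\infty(d)=\sqrt{\pi/2}\;\Psi_0\,S_\infty(d).\tag{10}$$

**Growth Steps.** Consider a step with $\Psi_{t-1}>\Psi_t$, where $1\le t<\tau$. Write $\Psi=\Psi_t$, $a=a_t$ and $\zeta=2-a\in(0,1]$. Lemma 1 gives $a<a_{t-1}$ and $\Psi_{t-1}\le\sqrt{\pi/2}\,\Psi$.

We have $N_a(y^t)/S_a(y^t)\le1/\Psi$, so Lemma 2 forces $\zeta<40\Psi^{-2a}$. Hence $\Psi^{2\zeta}\le(40/\zeta)^\zeta\le40$, because $\zeta\ln(40/\zeta)$ increases on $(0,1]$. It follows that $\Psi^{-2a}\le40\Psi^{-4}$. Using $1/a-1/a_{t-1}\le\zeta/2$ in Lemma 2, we get
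$$\zeta\le1600\,\Psi^{-4},\qquad \ln\frac{\Psi_{t-1}}\Psi\le\frac\zeta2\Big(200\Psi^{-4}-\frac\zeta8\Big)\le40000\,\Psi^{-8}.\tag{11}$$

Each value of $\Gamma$ follows from (10) and (11).

- *Depth.* At a growth step,
$$\Psi_{t-1}^8-\Psi^8\le8\Psi_{t-1}^8\ln(\Psi_{t-1}/\Psi)\le320000\,(\pi/2)^4<2\cdot10^6.$$
Thus $\Psi_0^8\le2\cdot10^6D$, and $\sqrt{\pi/2}\,\Psi_0\le8D^{1/8}$.
- *Dimension.* At a growth step, (2) and (11) give $\ln\Psi\le\frac\zeta2\ln m\le800\Psi^{-4}\ln m$. So $\Psi^4\le800\ln m$; this is trivial if $\Psi<e$. Considering the last growth step, if there is one, gives $\sqrt{\pi/2}\,\Psi_0\le\frac\pi2(800\ln m)^{1/4}\le9\ln^{1/4}m$.
- *No exponent in $(2,3)$.* Here $\zeta\ge1/2$, so $\Psi^4\le3200$ at every growth step. In the same way, $\sqrt{\pi/2}\,\Psi_0\le\frac\pi2\,3200^{1/4}<12$.

This proves (9).

**The Pixel Weights.** We finish with the separation argument of Pietsch [8]. Assume $g$ is not constant. Let $\mathcal C\subset\mathbb R^n$ be the convex hull of the vectors
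$$\big((x_i-x_i')^2\,/\,\|g(x)-g(x')\|_q^2\big)_{i\le n},\qquad g(x)\ne g(x').$$
By Carathéodory's theorem, each point of $\mathcal C$ combines at most $n+1$ of them. So by (9), $\mathcal C$ is disjoint from the open convex set $\{v:\max_iv_i<(\Gamma\Delta)^{-2}\}$. A separating functional must be nonnegative, and we normalize it to a probability vector $\mu$. Then $\langle\mu,v\rangle\ge(\Gamma\Delta)^{-2}$ on $\mathcal C$, which is the claim. ∎

## IV. A Matching Construction

In this section $c,C>0$ are absolute constants whose values may change between lines.

**Theorem 2 (Eighth-Root Gain).** *For every $D\ge33$ there are $\rho>0$, an integer $m$ with $\ln\ln m=O(D\ln D)$, and a network $g:\mathbb R^m\times\mathbb R^m\to\mathbb R$ with the following properties. It has depth at most $D$, absolute-value activations, and layerwise bound $\Delta=1$. For every $k\le m$,*
$$g(0,e_k)=0,\qquad g(\rho e_k,e_k)\ge c\,D^{1/8}\rho/\sqrt m .$$

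Every $\mu$ gives weight at most $1/m$ to one of the first $m$ pixels. This network therefore requires $\Gamma\ge cD^{1/8}$ in Theorem 1. Corollary 1 is also tight up to a constant factor in the radius. A uniformly random one of these pairs has $\theta=\rho/\sqrt m$, and by §II-A, PixelDP certifies every example at radius $cD^{1/8}\theta/4$.

### A. Architecture

We first build linear maps between $L_r$ spaces, and let the $k$-th pair use its own sign pattern in each hidden layer. The Appendix turns this into a finite network.

**Parameters.** Let $T=\lfloor(D-1)/2\rfloor$, $\beta=T^{-1/2}\le1/4$ and $\eta=\beta^{7/4}$. Define
$$\frac1r=\frac12-\beta,\qquad\frac1s=\frac12-\beta^2,\qquad a=r'.$$
There are $2T$ hidden layers, with $r_t=r$ for odd $t$ and $r_t=s$ for even $t$. Set $\delta_{2T}=1$, $\delta_t=(\delta_{t+1}/T)^T$ and $m=T^2/\delta_1$. Then $\ln\ln m=O(T\ln T)$.

**Layers.** Layer $t$ is the space $L_{r_t}$ over the following independent variables: standard Gaussians $\xi,\xi_1,\dots,\xi_m$, uniform signs $\varepsilon_1,\dots,\varepsilon_m$, and Bernoulli$(\delta_t)$ variables $B_1,\dots,B_m$. Put $R_k=B_k\xi_k/\sqrt{\delta_t}$. These sparse variables are orthonormal, but each is small in the dual norm:
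$$\|R_k\|_{r_t'}\le\delta_t^{\beta^2}=\beta^2\delta_{t+1}\qquad(t<2T).\tag{12}$$

Each layer has a map that writes coefficients into it and a map that reads coefficients out. In the table, $\alpha\in\mathbb R$ and $u,v\in\mathbb R^m$.

| Layer | Write | Read |
|---|---|---|
| input $x$ | none | $\alpha=0,\ \ v=x/\sqrt m$ |
| odd, $f\in L_r$ | $\alpha\xi+\sum_kv_kR_k$ | $v_k=\mathbb E[f\varepsilon_kR_k],\ \ u_k=\mathbb E[f\varepsilon_k\xi]+\eta v_k$ |
| even, $f\in L_s$ | $\sum_ku_k\varepsilon_k+\sum_kv_kR_k$ | $v_k=\mathbb E[f\varepsilon_kR_k],\ \ \alpha=\mathbb Ef$ |

The map $W_t$ reads layer $t-1$ and writes layer $t$. The last map is $W_{2T+1}f=\mathbb Ef$. The sign pattern $\Sigma_{t,k}$ is multiplication by $\varepsilon_k$.

**Signal.** Feed in $e_k$ and apply $\Sigma_{t,k}$ after each write. By orthonormality, every read returns $v=e_k/\sqrt m$. An odd layer turns $\alpha$ into $u=(\alpha+\eta/\sqrt m)e_k$, and the next layer returns $u_k$ as the new $\alpha$. Hence
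$$W_{2T+1}\Sigma_{2T,k}\cdots\Sigma_{1,k}W_1e_k=T\eta/\sqrt m=T^{1/8}/\sqrt m.\tag{13}$$

### B. Sensitivity

In a Euclidean space, the shear $u\mapsto u+\eta v$ costs a factor of about $1+\eta/2$. The next lemma shows that here it costs only $1+O(\beta^2)$, which is much closer to 1.

**Lemma 3 (Cost of the Shear).** *If $\|f\|_r\le1$ in an odd layer, its read satisfies $|(u,v)|\le\gamma_ae^{C\beta^2}$.*

*Proof.* Let $y,z\in\mathbb R^m$ satisfy $|y|^2+|z|^2=1$, and put $X=\sum_ky_k\varepsilon_k$. By duality it suffices to bound the $L_a$ norm of
$$\xi X+\sum_k(\eta y_k+z_k)\varepsilon_kR_k .$$
Let $y^-$ be $y$ with one coordinate of largest magnitude set to zero, and let $h=|y^-|$. Replace $\eta y$ by $\eta y^-$ in the sum, leaving $X$ unchanged, and call the result $H$. By (12), this changes the norm by at most $\beta^2$.

Given the signs and the Bernoulli variables, $H$ is a centered Gaussian. Also $|\eta y^-+z|^2\le|z|^2+3\eta h$. Since $a\le2$, Jensen's inequality over the Bernoulli variables gives
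$$\|H\|_a^a\le\gamma_a^a\,\mathbb EY^{a/2},\qquad Y=X^2+|z|^2+3\eta h,\qquad \mathbb EY=1+3\eta h\le4 .$$

We now show that the fluctuations of $X^2$ pay for the term $3\eta h$. We have
$$\operatorname{Var}(X^2)=2\sum_ky_k^2(|y|^2-y_k^2)\ge2h^4 .$$
Bonami's inequality [9] states that a degree-two polynomial in uniform signs has $L_4$ norm at most 3 times its $L_2$ norm. By Hölder's inequality, its $L_2$ norm is then at most 9 times its $L_1$ norm. So $Z=Y/\mathbb EY$ satisfies $\mathbb E|Z-1|\ge\sqrt2h^2/36$.

Cauchy–Schwarz and $\mathbb E(\sqrt Z+1)^2\le4$ give
$$\mathbb E\sqrt Z=1-\tfrac12\mathbb E(\sqrt Z-1)^2\le1-\tfrac18(\mathbb E|Z-1|)^2\le1-ch^4.$$
Hölder's inequality gives $\mathbb EZ^{a/2}\le(\mathbb E\sqrt Z)^{2-a}$. Since $(2-a)/a=2\beta$, we conclude that
$$\ln\frac{\|H\|_a}{\gamma_a}\le\tfrac32\beta^{7/4}h-c\beta h^4\le\beta^2\max_{x\ge0}\big(\tfrac32x-cx^4\big)=C\beta^2 ,$$
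where we substituted $h=\beta^{1/4}x$. The additive error $\beta^2$ is absorbed into $C$, because $\gamma_a\ge\gamma_1$. ∎

**Lemma 4 (Bounded Product).** *The operator norms of $W_1,\dots,W_{2T+1}$ have product at most $C$.*

*Proof.* The last map has norm 1. For $t\le2T$, read a unit vector of layer $t-1$. By (12), or by the choice of $m$ when $t=1$, the result has $\|v\|_\infty\le\beta^2\sqrt{\delta_t}$. So in layer $t$ the variable $V=\sum_kv_k^2B_k/\delta_t$ has mean $|v|^2$ and variance at most $\beta^4|v|^2$.

Suppose $t$ is odd. Then $\alpha^2+|v|^2\le1$, directly for $t=1$ and by Bessel's inequality otherwise. The written function is conditionally Gaussian with variance $\alpha^2+V$. As $r\le4$, its squared $L_r$ norm is
$$\gamma_r^2\|\alpha^2+V\|_{r/2}\le\gamma_r^2\|\alpha^2+V\|_2\le\gamma_r^2(1+\beta^2).$$

Suppose $t$ is even, and let $K=\gamma_ae^{C\beta^2}$ be the bound in Lemma 3. The written function $f$ satisfies
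$$\|f\|_2\le K,\qquad\mathbb Ef^4\le3\,\mathbb E(|u|^2+V)^2\le3(K^4+\beta^4K^2)\le4K^4.$$
Hölder's inequality between $L_2$ and $L_4$ gives $\|f\|_s\le4^{\beta^2}K$.

Two consecutive layers thus cost at most $\gamma_r\gamma_ae^{C\beta^2}$. The function $x\mapsto\ln\gamma_{1/x}$ is smooth and vanishes at $1/2$, and $1/r$ and $1/a$ equal $1/2\mp\beta$. The linear terms cancel, so $\gamma_r\gamma_a\le e^{C\beta^2}$. The full product is at most $e^{C\beta^2T}=e^C$. ∎

Equation (13), Lemma 4 and the Appendix prove Theorem 2.

## V. Analysis

Three remarks locate these results.

First, Theorem 1 has a converse for $q=2$. The matrix $\operatorname{diag}(\sqrt\mu)$ has $(\infty,2)$-norm 1. Goujon [10] proved that ReLU networks with all spectral norms at most 1 approximate every Euclidean 1-Lipschitz map, uniformly on compact sets. So networks with $\Delta\le1$ approximate every map that is 1-Lipschitz from $\|\cdot\|_\mu$ to the 2-norm. Up to the factor $9\ln^{1/4}(n+1)$, layerwise $\infty$-norm analysis is thus as expressive as a fixed pixel mask followed by a 2-norm defense.

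Second, it is essential that hidden layers are measured in $r$-norms. The map $(x_1,x_2)\mapsto\frac12(x_1+x_2,\,x_1-x_2)$ is an isometry from the $\infty$-norm to the 1-norm. Taking absolute values and adding returns $\max(|x_1|,|x_2|)$, a variant of the MaxMin unit of [11]. Arrange these units in a binary tree and measure hidden layers by $\max_j(|z_{2j-1}|+|z_{2j}|)$. For $n=2^{D-1}$, this network computes $\|x\|_\infty$ with norm product 1 and gains $2^{(D-1)/2}$. Since (3) holds for all lattice norms, including this one, Theorem 1 cannot follow from Grothendieck's inequality alone. The theorem also does not cover pre-noise max pooling or sorting, local sensitivity bounds, or masks chosen from an earlier noisy view of the input [12].

Third, the law is sharp in the depth when the dimension is unrestricted. In terms of $n$ alone, we place the best gain only between $(\ln\ln n)^{1/8-o(1)}$ and $O(\ln^{1/4}n)$. The construction is far too large to serve as a defense. It also uses activation slopes of both signs, and we do not know whether ReLU attains the same rate.

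## VI. Related Work

**Limits of Smoothing.** Blum et al. [2], Kumar et al. [3] and Yang et al. [4] prove dimension barriers for smoothing the input. Theorem 1 allows a task-specific encoder and any noise certified through (1), and restricts instead how sensitivity is proved. Lyu et al. [12] compare fixed and adaptive pixel masks empirically. Our result shows that a deep pre-noise network with a layerwise bound stays close to the fixed-mask model of §V.

**Lipschitz Networks.** Huster et al. [13] and Anil et al. [11] found limits of ReLU networks under norm constraints. The closest earlier lower bound is due to Zhang et al. [5]. They give Boolean datasets on which coordinatewise activations and $\|W_t\|_{\infty,\infty}\le1$ restrict the certified radius to $1/(2n)$. That bound is specific to using the $\infty$-norm in every layer, while ours holds for every sequence of exponents. For Euclidean norms, universality was proved recently in [10] and [14].

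**Grothendieck Inequalities.** Wang et al. [15] use Grothendieck's inequality to analyze Lipschitz estimates for a given two-layer network. For a single matrix with $q=2$, Theorem 1 is the little Grothendieck theorem, whose constant is $\sqrt{\pi/2}$. Lemma 1 is the Gaussian averaging argument of Marcinkiewicz and Zygmund [16]. The sparse variables in §IV come from Rosenthal's complemented subspaces of $L_p$ [17]. Iterating (3) or Lemma 1 over an arbitrary sequence of exponents gives a bound exponential in $D$. To our knowledge, Lemma 2, the bounds of Theorem 1 for such sequences, and the matching construction are new.

## VII. Conclusion

For coordinatewise 1-Lipschitz activations, choosing an $r$-norm for each layer improves PixelDP's $\infty$-norm sensitivity analysis over a weighted 2-norm analysis by at most $O(D^{1/8})$. This rate is attained in sufficiently high dimension, and the gain never exceeds $O(\ln^{1/4}n)$. Removing the factor $\sqrt n$ requires a different kind of norm, layer, or certificate.

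## References

[1] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[2] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517.

[3] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.

[4] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

[5] B. Zhang, D. Jiang, D. He, L. Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. NeurIPS, 2022.

[6] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[7] J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

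[8] A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. Studia Math., 1967.

[9] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.

[10] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

[11] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[12] S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, M. Lécuyer. Adaptive randomized smoothing: certified adversarial robustness for multi-step defences. NeurIPS, 2024.

[13] T. Huster, C.-Y. J. Chiang, R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. arXiv:1807.09705.

[14] D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

[15] Z. Wang, G. Prakriya, S. Jha. A quantitative geometric approach to neural-network smoothness. arXiv:2203.01212.

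[16] J. Marcinkiewicz, A. Zygmund. Quelques inégalités pour les opérations linéaires. Fund. Math., 1939.

[17] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J. Math., 1970.

## Appendix: Completing the Proof of Theorem 2

**Finite Widths.** In each hidden layer, take an increasing sequence of finite $\sigma$-algebras that generates the whole space and makes the signs $\varepsilon_k$ measurable. Follow each write by the corresponding conditional expectation.

Conditional expectations are contractions on $L_r$ and $L_s$, so Lemma 4 still holds. They converge strongly to the identity. For fine enough $\sigma$-algebras, all $m$ outputs in (13) are therefore at least $T^{1/8}/(2\sqrt m)$.

A diagonal rescaling identifies each resulting layer isometrically with a finite-dimensional $\ell_{r_t}$. The $W_t$ become matrices and the $\Sigma_{t,k}$ become diagonal sign matrices.

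**Absolute-Value Activations.** Let $d=2T+1\le D$. Let $C_t$ be the matrix whose $k$-th column is the diagonal of $\Sigma_{t,k}$. For a small $\lambda>0$ and an input $(z_0,w_0)\in\mathbb R^m\times\mathbb R^m$, define
$$w_t=\operatorname{abs}(\lambda w_{t-1}),\qquad z_t=\operatorname{abs}\big(W_tz_{t-1}+\lambda^{2d-2t+1}C_tw_{t-1}\big)\qquad(1\le t<d),$$
where $\operatorname{abs}$ acts coordinatewise.

Take $\rho=\lambda^{2d}$, $w_0=e_k$ and $z_0\in\{0,\rho e_k\}$. The second term in the argument of $z_t$ equals $\lambda^{2d-t}C_te_k$. By induction, the first term is $O(\lambda^{2d-t+1})$ as $\lambda\to0$. For small $\lambda$ the second term fixes every sign, so $\operatorname{abs}$ acts as $\Sigma_{t,k}$ on both inputs. The two values of $W_dz_{d-1}$ thus differ by
$$\rho\,W_d\Sigma_{d-1,k}\cdots\Sigma_{1,k}W_1e_k\ge\rho\,T^{1/8}/(2\sqrt m).$$

Define the output as $W_dz_{d-1}-\langle\ell,w_{d-1}\rangle$, where $\ell_k$ is chosen to make it vanish at $(0,e_k)$. There $z_{d-1}=O(\lambda^{d+1})$ and $w_{d-1}=\lambda^{d-1}e_k$, so $\ell=O(\lambda^2)$.

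As $\lambda\to0$, the matrices of this network converge to the $W_t$ padded with zeros. For small $\lambda$ its layerwise bound is thus at most $2C$. Dividing the last layer by that bound gives $\Delta=1$ and completes the proof. ∎
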